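\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Init}{\mathcal{X}_0}
\newcommand{\Target}{\mathcal{X}_T}
\newcommand{\Unsafe}{\mathcal{X}_U}
\newcommand{\RA}{\mathrm{ReachAvoid}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dirac}{\mathrm{Dirac}}
\newcommand{\Laws}{\mathcal{L}}
\newcommand{\Bell}{\mathcal{T}}

\title{Optimal Probability Bounds for\\ Multiplicative Reach-avoid Supermartingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reach-avoid supermartingales (RASMs) certify that a stochastic control system is likely to reach a target without becoming unsafe. \v{Z}ikeli\'c et al.\ showed that a multiplicative RASM with decrease factor $\gamma$, safety level $\lambda$ and one-step change at most $c$ bounds the failure probability by $\gamma^N/\lambda$, where $N=\lfloor(\lambda-1)/c\rfloor$. We determine how much these hypotheses imply. Without adding an assumption, we prove a closed-form bound which replaces the exponent $N\geq1$ by $(N^2+2)/3$, the best exponent that depends only on $N$. The closed form is attained by an explicit system when $(\lambda-1)/c$ is an integer, $(1-\gamma)\lambda\leq c$, and the positivity margin of the RASM is small. For general parameters it is optimal up to an explicit factor independent of $\lambda$. For $(1-\gamma)\lambda\leq c$, we also give sound refinements that converge geometrically to the exact worst case. For the parameters in the original comparison, a $99.9\%$ guarantee now needs $\lambda=13.5$ instead of $\lambda>100$.
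\end{abstract}

\section{Introduction}

A learned controller can be trusted in a safety-critical task only if its probability of failure is known to be small. For stochastic systems over an infinite time horizon, one way to establish this is to learn a certificate along with the controller. A verifier checks a few one-step inequalities for the certificate, and a theorem turns them into a probability bound. Since verification is expensive, it matters that this last step loses as little as possible.

Reach-avoid supermartingales (RASMs)~\cite{ZLHC23} are certificates of this kind. An RASM is at most $1$ on initial states and at least $\lambda$ on unsafe states, and it bounds the failure probability by $1/\lambda$. \v{Z}ikeli\'c, Lechner, Verma, Chatterjee and Henzinger~\cite{ZLVCH23} improved this to $\gamma^N/\lambda$ for RASMs that contract in expectation by a factor $\gamma$ and change by at most $c$ per step. Their argument observes that failure takes at least $N=\lfloor(\lambda-1)/c\rfloor$ steps, and gains a factor $\gamma$ for each.

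That argument uses only that the RASM cannot \emph{rise} quickly. The same hypotheses also say that it cannot \emph{fall} quickly. At value $V$, the RASM must lose $(1-\gamma)V$ on average while never losing more than $c$. Upward steps therefore become less likely the higher it climbs.

In this work we quantify this effect. We construct a convex function $H$ that turns every multiplicative RASM into another supermartingale, and turns one particular RASM into a martingale. The first property gives a new bound, and the second shows that it is optimal.

\smallskip\noindent{\bf Contributions} We prove the following.
\begin{enumerate}
\item Under the hypotheses of~\cite{ZLVCH23}, the failure probability is at most an explicit number $B$. For $N\geq1$ it satisfies $B\leq\gamma^{(N^2+2)/3}/\lambda$ (Theorems~\ref{thm:main} and~\ref{thm:estimates}).
\item The bound $B$ is attained on a lattice of parameters and is optimal up to an explicit factor elsewhere. The exponent $(N^2+2)/3$ cannot be increased for any $N$. A sequence of sound refinements of $B$ converges geometrically to the worst case (Theorems~\ref{thm:optimal} and~\ref{thm:hierarchy}).
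\item For a composition of $k$ policies, the safety level needed per policy is $O(\sqrt{\log k})$, where the earlier bound needs order $\log k$ (Section~\ref{sec:comp}).
\end{enumerate}

\section{Related Work}

\noindent{\bf Reach-avoid certificates} RASMs extend the stochastic barrier functions of~\cite{PJP07}; see~\cite{Cao25} for a comparison of the available proof rules. The closest work to ours is~\cite{ZLVCH23}. Abate et al.~\cite{ADGR26} recently extended its bound $\gamma^N/\lambda$ to path-complete certificates for switching systems. There, $N$ may be any almost-sure lower bound on the exit time, which can encode information about the dynamics that we do not assume. Converse theorems~\cite{Xue24,XO26} ask whether \emph{some} certificate proves a true specification. We ask what a \emph{given} certificate proves.

\smallskip\noindent{\bf Drift and concentration} Exponential bounds for processes with negative drift and small increments go back at least to Hajek~\cite{Hajek82}; see~\cite{Kotzing24} for a survey. In verification, bounded increments have been combined with Azuma's inequality~\cite{CNZ17} and, over finite horizons, with Freedman's inequality~\cite{CCA24}. Applying a classical drift bound on the band $[\lambda/2,\lambda]$ already gives an exponent of order $(1-\gamma)N^2$ for large $\lambda$. Such an argument loses a constant factor in the exponent. Our results determine the probability itself.

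\smallskip\noindent{\bf Gambling and extremal martingales} We use the method of Dubins and Savage~\cite{DS65}: guess the extremal strategy and show that no admissible move improves on its value. Lattice conditions are familiar in this setting. Bold play under a house limit is optimal when the limit divides the goal~\cite{Wilkins72}, and need not be otherwise~\cite{HPS72}. For martingales with bounded increments over a finite horizon, Bentkus~\cite{Bentkus01} found the sharp bound at integer levels and Dzindzalieta~\cite{Dz13} at all levels. These results do not cover a drift proportional to the current value. Such a drift appears in casinos with interest payments~\cite{GCS07}, where the admissible bets differ from ours.

\section{Preliminaries}\label{sec:prelims}

We use the model of~\cite{ZLVCH23}. A system evolves by $\x_{t+1}=f(\x_t,\pi(\x_t),\omega_t)$, where $\pi$ is a policy and the disturbances $\omega_t\in\mathcal W$ are independent with common distribution $d$. We write $\Prob_{\x_0}$ for the law of the trajectory from $\x_0$, and $y_+=\max\{y,0\}$.

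\smallskip\noindent{\bf Assumptions} The state space $\X\subseteq\mathbb R^n$ is compact, and $f$ and $\pi$ are continuous. The initial, target and unsafe sets $\Init,\Target,\Unsafe\subseteq\X$ are Borel, and the last two are disjoint. The event $\RA$ occurs if the trajectory visits $\Target$ without an earlier visit to $\Unsafe$.

\begin{definition}[Multiplicative RASMs~\cite{ZLVCH23}]
Let $\gamma\in(0,1)$, $\delta>0$ and $\lambda>1$. A continuous $V:\X\to[0,\infty)$ is a \emph{$(\gamma,\delta,\lambda)$-multiplicative RASM} if $V\leq1$ on $\Init$, $V\geq\lambda$ on $\Unsafe$, $V\geq\delta$ outside $\Target$, and
\[
\E_{\omega\sim d}\big[V(f(\x,\pi(\x),\omega))\big]\leq\gamma V(\x)
\quad\text{whenever }\x\notin\Target\text{ and }V(\x)\leq\lambda .
\]
\end{definition}

We take $\delta\leq1$, since otherwise $\Init\subseteq\Target$. An \emph{instance with parameters $(\gamma,\delta,\lambda,c)$} consists of a system, the three sets, and such an RASM, with two further properties. First, $V$ is $L_V$-Lipschitz for the $1$-norm. Second, $\|\x-f(\x,\pi(\x),\omega)\|_1\leq\Delta$ for all $\x$ and $\omega$. Here $c=L_V\Delta>0$.

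\smallskip\noindent{\bf Prior bound} By~\cite[Theorem~2]{ZLVCH23}, every instance and every $\x_0\in\Init$ satisfy
\begin{equation}\label{eq:old}
\Prob_{\x_0}[\RA]\geq1-\gamma^N/\lambda,\qquad N=\lfloor(\lambda-1)/c\rfloor .
\end{equation}

\noindent{\bf Problem statement} Let $P^*$ be the supremum of $1-\Prob_{\x_0}[\RA]$ over all instances with parameters $(\gamma,\delta,\lambda,c)$ and all $\x_0\in\Init$. Then $1-P^*$ is the strongest guarantee that these hypotheses imply. Our goal is to determine $P^*$.

\section{Optimal Bound for Probabilistic Reach-avoidance}\label{sec:bound}

We first describe the extremal process and state the bound it yields. We then compare that bound with~\eqref{eq:old} and show that it is optimal. Values of $V$ are measured in units of $c$, so we set
\[
\eta=1-\gamma,\quad M=\frac1\eta,\quad s=\frac1c,\quad \ell=\frac\lambda c,\quad m=\frac\delta c,\quad a=(m-1)_+ .
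\]
Thus $0\leq a<m\leq s<\ell$ and $N=\lfloor\ell-s\rfloor$.

\smallskip\noindent{\bf The scale function} From a value $v\in(0,M)$, the next value lies in $[(v-1)_+,v+1]$ and has mean at most $\gamma v$. Let $\nu_v$ be the law on the two endpoints with mean exactly $\gamma v$. It moves up with probability $\gamma v/(v+1)$ if $v\leq1$, and with probability $(1-\eta v)/2$ if $v\geq1$.

On the integers these are the transitions of the Ehrenfest urn, whose hitting probabilities are classical. However, an RASM takes real values, so we need a function that is harmonic for every $\nu_v$ and convex on the whole interval. Linear interpolation of the integer solution is not harmonic. The following choice has both properties.

\begin{definition}[Scale function]\label{def:H}
The function $H:[0,M+1)\to\mathbb R$ is given by $H(v)=v\gamma^{-v}$ for $0\leq v\leq2$, and is extended to larger arguments by
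\begin{equation}\label{eq:rec}
H(v)=\frac{1-\eta v}{2}H(v+1)+\frac{1+\eta v}{2}H(v-1),\qquad 1\leq v<M .
\end{equation}
\end{definition}

The case $v=1$ of~\eqref{eq:rec} agrees with the initial values. With $\rho(v)=(1+\eta v)/(1-\eta v)$, equation~\eqref{eq:rec} reads $H(v+1)-H(v)=\rho(v)(H(v)-H(v-1))$. Summing these increments gives, for $\theta\in[0,1]$ and $k\in\mathbb N_0$ with $\theta+k<M+1$,
\begin{equation}\label{eq:closed}
H(\theta+k)=\gamma^{-\theta}\Big(\theta+\frac{1+\eta\theta}{\gamma}\sum_{j=0}^{k-1}\prod_{i=1}^{j}\rho(\theta+i)\Big).
\end{equation}

\noindent{\bf Improved bound} Our main result has the same hypotheses as~\eqref{eq:old}.

\begin{theorem}[Proof in Appendix~\ref{app:main}]\label{thm:main}
For every instance with parameters $(\gamma,\delta,\lambda,c)$ and every $\x_0\in\Init$,
\[
\Prob_{\x_0}[\RA]\geq1-B,\qquad
B=\begin{cases}
\dfrac{H(s)-H(a)}{H(\ell)-H(a)}&\text{if }\ell<M+1,\\[2ex]
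0&\text{if }\ell\geq M+1 .
\end{cases}
\]
\end{theorem}

If $\delta\leq c$, the first case is simply $B=H(1/c)/H(\lambda/c)$. The next theorem gives estimates that can be compared directly with~\eqref{eq:old}.

\begin{theorem}[Proof in Appendix~\ref{app:estimates}]\label{thm:estimates}
We always have $B\leq1/\lambda$. If $N\geq1$, then
\[
B\leq\frac1\lambda\,\gamma^{(N^2+2)/3}
\qquad\text{and}\qquad
B\leq\frac1c\,e^{-(1-\gamma)N(N-1)} .
\]
Moreover, $B\leq\gamma^N/\lambda$ for all $N$, with strict inequality for $N\geq2$.
\end{theorem}

\noindent{\bf Optimality} Some of the statements below assume $\ell\leq M$, that is, $(1-\gamma)\lambda\leq c$. This condition is forced as soon as $V$ takes the value $\lambda$ at a non-target state, because the expected decrease there cannot exceed $c$.

\begin{theorem}[Proof in Appendix~\ref{app:optimal}]\label{thm:optimal}
The following statements hold.
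\begin{enumerate}
\item Suppose that $\ell\leq M$ and that $(\lambda-1)/c$ is an integer. Suppose also that $m\leq s+1-\lceil s\rceil$, or that $s-m$ is an integer. Then $P^*=B$, and some instance attains this value.
\item For all parameters, $(1-\delta)\,\kappa\,B\leq P^*\leq B$, where $\kappa=1-(1-\gamma)\max\{1,1/c\}$.
\item For every integer $N\geq1$ and every $E>(N^2+2)/3$, there are parameters with $\lfloor(\lambda-1)/c\rfloor=N$ and $P^*>\gamma^E/\lambda$.
\end{enumerate}
\end{theorem}

The condition on $m$ in Part~1 holds for all sufficiently small $\delta$. Hence, when $\ell\leq M$ and no rounding occurs in $N$, the ratio $H(1/c)/H(\lambda/c)$ is exactly the best bound in terms of $\gamma$, $\lambda$ and $c$, the quantities used by~\eqref{eq:old}.

The factor in Part~2 does not depend on $\lambda$, so it does not deteriorate as $B$ becomes small. Also, $B>0$ implies $\ell<2M$, and then $\kappa\geq\min\{\gamma,1-2/\lambda\}$.

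\smallskip\noindent{\bf Closing the remaining gap} Assume $\ell\leq M$. For $v\in[0,\ell]$, let $\Laws(v)$ be the set of finitely supported laws on $[(v-1)_+,\min\{v+1,\ell\}]$ with mean at most $\gamma v$. It contains $\Dirac((v-1)_+)$. For $g:[0,\ell]\to[0,1]$, define
\[
\Bell g(v)=\begin{cases}
0&\text{if }v<m,\\
\sup_{\mu\in\Laws(v)}\int g\,\mathrm d\mu&\text{if }m\leq v<\ell,\\
1&\text{if }v=\ell .
\end{cases}
\]
This is the usual dynamic programming operator. We iterate it from
\[
g_0(v)=\frac{(H(v)-H(a))_+}{H(\ell)-H(a)},
\qquad\text{and set}\qquad
B_k=\sup_{0\leq v\leq s}\Bell^kg_0(v).
\]

\begin{theorem}[Proof in Appendix~\ref{app:hierarchy}]\label{thm:hierarchy}
If $\ell\leq M$, then $B=B_0\geq B_1\geq\cdots$, and for every $k\geq0$,
\[
B_k-\gamma^k/\lambda\leq P^*\leq B_k .
\]
\end{theorem}

\begin{remark}[Other certificates]
The proof of Theorem~\ref{thm:main} uses only the properties~\eqref{eq:process} of an adapted process, and not the Markov property. It therefore applies to the path-complete certificates of~\cite{ADGR26} whenever the certificate value changes by at most $c$ per step.

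It also applies to RASMs with additive expected decrease $\epsilon<\lambda$, which are multiplicative with $\gamma=1-\epsilon/\lambda$~\cite[Theorem~1]{ZLVCH23}. For fixed $\epsilon$ and $c$, this choice gives $\gamma^N\to e^{-\epsilon/c}$ as $\lambda\to\infty$. So the failure bound in~\eqref{eq:old} is of order $1/\lambda$, whereas Theorem~\ref{thm:estimates} gives $\exp(-(1+o(1))\epsilon\lambda/c^2)$. The conversion discards information, and we do not claim optimality for additive RASMs.
\end{remark}

\section{Consequences for Compositional Policies}\label{sec:comp}

The \textsc{Claps} algorithm of~\cite{ZLVCH23} solves a specification through a sequence of $k$ reach-avoid tasks, in which the target set of each task is the initial set of the next. The composed policy switches to the next task on reaching the current target. Our bound can be used there with no change to the learner or the verifier.

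\begin{corollary}
Suppose that task $j$ has a multiplicative RASM for which Theorem~\ref{thm:main} gives the bound $B^{(j)}$. Then the composed policy completes all $k$ tasks with probability at least $\prod_j(1-B^{(j)})$. If the tasks share $\gamma$ and $c$, this is at least $p\in(0,1)$ provided that every task has
\[
N\geq1+\sqrt{\frac{1}{1-\gamma}\Big(\ln\frac{k}{c(1-p)}\Big)_+}\;.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} holds uniformly over each initial set, so the first claim follows from the strong Markov property at the switching times. Under the condition on $N$, Theorem~\ref{thm:estimates} and $N(N-1)\geq(N-1)^2$ give $B^{(j)}\leq(1-p)/k$. The product is then at least $1-\sum_jB^{(j)}\geq p$.
\end{proof}

\section{Numerical Comparison}

Table~\ref{tab} evaluates the bounds for $\gamma=0.99$, $L_V=5$ and $\Delta=0.1$, the values used in~\cite[Table~1]{ZLVCH23}. We take $\delta\leq0.5$. Then $M=100$, $s=2$ and $a=0$. For integer $\ell\leq100$, equation~\eqref{eq:closed} gives
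\[
B=\frac{w_0+w_1}{w_0+\dots+w_{\ell-1}},\qquad w_j=\prod_{i=1}^j\frac{100+i}{100-i}.
\]
At $\lambda=13.5$ we obtain $B<6.5\cdot10^{-4}$, while $\gamma^N/\lambda$ still exceeds $10^{-3}$ at $\lambda=100$. For $\lambda\geq50.5$, reach-avoidance holds almost surely. In that range the hypotheses exclude all non-target states with $50<V\leq\lambda$, and the system cannot cross this gap.

\begin{table}[h]
\centering
\caption{Upper bounds on the failure probability, rounded to three digits. By Theorem~\ref{thm:optimal}, the last row equals $P^*$.}\label{tab}
\smallskip
\begin{tabular}{lccccc}
\toprule
$\lambda$&$5$&$10$&$15$&$20$&$100$\\
\midrule
$1/\lambda$ \cite{ZLHC23}&$0.200$&$0.100$&$0.0667$&$0.0500$&$0.0100$\\
$\gamma^N/\lambda$ \cite{ZLVCH23}&$0.185$&$0.0835$&$0.0503$&$0.0341$&$0.00137$\\
$B$ (Theorem~\ref{thm:main})&$0.139$&$0.0122$&$1.27\cdot10^{-4}$&$1.21\cdot10^{-7}$&$0$\\
\bottomrule
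\end{tabular}
\end{table}

\section{Concluding Remarks}

We derived a closed-form guarantee for multiplicative RASMs with bounded steps, together with systems that attain it. It raises the exponent in the previous bound from linear to quadratic and requires no further verification. Outside the cases in Part~1 of Theorem~\ref{thm:optimal}, we do not claim that the closed form is exact, and the refinements of Theorem~\ref{thm:hierarchy} are not claimed to be efficiently computable. Our numerical comparison evaluates formulas only. The gain for learned certificates will depend on the parameters that training achieves.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first establish the convexity of $H$ and a one-step inequality. Let $D(v)=H(v+1)-H(v)$ for $v\in[0,M)$. By Definition~\ref{def:H},
\begin{equation}\label{eq:D}
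D(v)=\gamma^{-v-1}(1+\eta v)\ \text{ on }[0,1],
\qquad
D(v)=\rho(v)D(v-1)\ \text{ on }[1,M).
\end{equation}

\begin{lemma}\label{lem:convex}
The function $H$ is continuous, convex and strictly increasing. The function $\Phi(v)=H(v)/v$ is nondecreasing on $(0,M+1)$ and tends to $1$ as $v\downarrow0$.
\end{lemma}

\begin{proof}
Call a function on an interval \emph{regular} if it is positive, continuous, nondecreasing and convex. Products of regular functions are regular. If a function is convex on two intervals whose intersection has nonempty interior, then it is convex on their union. Below, every interval is intersected with the domain of the function in question. Recall that $M>1$.

The function $\rho(v)=2/(1-\eta v)-1$ is regular on $[0,M)$. By~\eqref{eq:D}, $D$ is regular on $[0,1]$, and hence also on $[1,2]$. Its one-sided derivatives at $1$ satisfy
\[
\frac{D'(1-)}{D(1)}=\ln\frac1\gamma+\frac{\eta}{1+\eta}
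\;<\;\ln\frac1\gamma+\eta+\frac{\rho'(1)}{\rho(1)}=\frac{D'(1+)}{D(1)} .
\]
So $D$ is regular on $[0,2]$. If $D$ is regular on $[0,k]$ with $k\geq2$, then~\eqref{eq:D} makes it regular on $[1,k+1]$, and thus on $[0,k+1]$. By induction, $D$ is regular on $[0,M)$.

Next, $H(v)=v\gamma^{-v}$ is continuous and convex on $[0,2]$. If $H$ is continuous and convex on $[0,k]$ with $k\geq2$, then so is $H(v)=H(v-1)+D(v-1)$ on $[1,k+1]$, and thus on $[0,k+1]$. Hence $H$ is continuous and convex on its domain. The remaining claims follow from convexity, $H(0)=0$ and $H'(0+)=1$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $0<v<M$. Then $\int H\,\mathrm d\nu_v=H(v)$. Moreover, $\E[H(Y)]\leq H(v)$ for every random variable $Y$ with values in $[(v-1)_+,v+1]$ and $\E[Y]\leq\gamma v$.
\end{lemma}

\begin{proof}
For $v\geq1$ the identity is~\eqref{eq:rec}. For $v\leq1$ it reads $\frac{\gamma v}{v+1}\cdot(v+1)\gamma^{-v-1}=v\gamma^{-v}$.

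Let $A$ be the affine function that agrees with $H$ at $(v-1)_+$ and $v+1$. By Lemma~\ref{lem:convex}, $A$ is increasing and $H\leq A$ between these points. Therefore
\[
\E[H(Y)]\leq A(\E[Y])\leq A(\gamma v)=\int A\,\mathrm d\nu_v=\int H\,\mathrm d\nu_v=H(v).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $z(\x)=\min\{V(\x)/c,\ell\}$ and $Z_t=z(\x_t)$. Let $(\mathcal F_t)$ be the natural filtration of the trajectory, and let
\[
\tau=\inf\{t\geq0:\ \x_t\in\Target\text{ or }Z_t=\ell\}.
\]
The theorem is trivial for $\x_0\in\Target$. So fix any $\x_0\notin\Target$ with $Z_0<\ell$, which gives $\tau\geq1$.

In one step, $V$ changes by at most $L_V\Delta=c$. Together with the RASM conditions, this shows that on $\{t<\tau\}$,
\begin{equation}\label{eq:process}
m\leq Z_t<\ell,\qquad (Z_t-1)_+\leq Z_{t+1}\leq Z_t+1,\qquad \E[Z_{t+1}\mid\mathcal F_t]\leq\gamma Z_t .
\end{equation}
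Truncation at $\ell$ preserves the lower bound on $Z_{t+1}$ because $Z_t<\ell$. From~\eqref{eq:process} we get $Z_t-1\leq\gamma Z_t$, that is, $Z_t\leq M$ on $\{t<\tau\}$. If $Z_t=M$ there, then $Z_{t+1}=M-1$ almost surely.

By~\eqref{eq:process} and induction,
\[
m\,\Prob_{\x_0}[\tau>t]\leq\E[Z_t\mathbf 1_{\tau>t}]\leq\gamma^tZ_0 .
\]
So $\tau$ is almost surely finite. If $Z_\tau<\ell$, then $\x_\tau\in\Target$ and $V<\lambda$ up to time $\tau$, so $\RA$ holds. It remains to bound $\Prob_{\x_0}[Z_\tau=\ell]$.

Suppose first that $\ell\geq M+1$. On $\{t<\tau\}$, almost surely either $Z_t<M$ or $Z_{t+1}=M-1$. In both cases $Z_{t+1}<M+1\leq\ell$. Hence $\Prob_{\x_0}[Z_\tau=\ell]=0$.

Suppose now that $\ell<M+1$. Then $H(Z_{t\wedge\tau})$ is a bounded supermartingale. Indeed, Lemma~\ref{lem:step} applies when $Z_t<M$, and $H$ decreases almost surely when $Z_t=M$. By~\eqref{eq:process} at time $\tau-1$, we have $Z_\tau\geq a$. Optional stopping now gives
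\begin{equation}\label{eq:stop}
H(Z_0)\geq\E[H(Z_\tau)]\geq H(a)+\big(H(\ell)-H(a)\big)\,\Prob_{\x_0}[Z_\tau=\ell].
\end{equation}
For $\x_0\in\Init$ we have $Z_0\leq s$, and the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:estimates}}\label{app:estimates}

\begin{proof}
We may assume $\ell<M+1$. Since $0\leq H(a)<H(s)<H(\ell)$,
\begin{equation}\label{eq:ratio}
B\leq\frac{H(s)}{H(\ell)}=\frac1\lambda\cdot\frac{\Phi(s)}{\Phi(\ell)}\leq\frac1\lambda .
\end{equation}
Let $\sigma(v)=\Phi(v)/\Phi(v+1)$ for $0<v<M$. We show by induction on $\lceil v\rceil$ that
\begin{equation}\label{eq:sigma}
\sigma(v)\leq1-\eta(2v+1)/3 .
\end{equation}
For $v\leq1$ we have $\sigma(v)=\gamma=1-\eta$, so~\eqref{eq:sigma} holds. For $v>1$, dividing~\eqref{eq:rec} by $\Phi(v)/2$ gives
\[
2v=\frac{(1-\eta v)(v+1)}{\sigma(v)}+(v-1)(1+\eta v)\,\sigma(v-1).
\]
By the induction hypothesis,
\[
(1+\eta v)\,\sigma(v-1)\leq(1+\eta v)\big(1-\eta(2v-1)/3\big)\leq1+\eta(v+1)/3 .
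\]
Substituting this and dividing by $v+1$ yields $(1-\eta v)/\sigma(v)\geq1-\eta(v-1)/3>0$. Hence
\[
\sigma(v)\leq\frac{1-\eta v}{1-\eta(v-1)/3}\leq1-\eta(2v+1)/3 .
\]
The last step is $(1-x)(1-y)\geq1-x-y$ with $x=\eta(v-1)/3$ and $y=\eta(2v+1)/3$. This proves~\eqref{eq:sigma}.

Put $\alpha(v)=\max\{1,(2v+1)/3\}$. Then $\sigma(v)\leq\gamma^{\alpha(v)}$. For $v\leq1$ this is an equality, and for $v>1$ it follows from~\eqref{eq:sigma} and Bernoulli's inequality.

Now let $N\geq1$. Since $s+N\leq\ell$, inequality~\eqref{eq:ratio} gives
\[
\lambda B\leq\frac{\Phi(s)}{\Phi(s+N)}=\prod_{j=0}^{N-1}\sigma(s+j)\leq\gamma^{\sum_{j=0}^{N-1}\alpha(s+j)} .
\]
The exponent satisfies
\[
\sum_{j=0}^{N-1}\alpha(s+j)\geq1+\sum_{j=1}^{N-1}\frac{2j+1}{3}=\frac{N^2+2}{3}=N+\frac{(N-1)(N-2)}{3}\geq N .
\]
The first inequality here is strict for $N\geq2$, because $s>0$. This proves the first estimate and the comparison with $\gamma^N/\lambda$.

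For the second estimate, monotonicity of $\Phi$ gives $D(s)\geq H(s)/s$. Also $\rho(v)=e^{2\operatorname{artanh}(\eta v)}\geq e^{2\eta v}$. Thus
\[
H(\ell)\geq H(s+N)\geq D(s+N-1)=D(s)\prod_{j=1}^{N-1}\rho(s+j)\geq\frac{H(s)}{s}\,e^{\eta N(N-1)} .
\]
Combining this with~\eqref{eq:ratio} and $s=1/c$ finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}

The lower bounds come from finite Markov chains. The next lemma embeds such a chain in a system that satisfies all assumptions of Section~\ref{sec:prelims}.

\begin{lemma}\label{lem:realize}
Let $\ell\leq M$, let $S\subseteq[m,\ell)$ be finite, and let $\mu_v\in\Laws(v)$ for each $v\in S$. Consider the chain that starts at a point of $S\cap[0,s]$ and moves according to $(\mu_v)$ until it leaves $S$. Some instance with parameters $(\gamma,\delta,\lambda,c)$ has an initial state whose failure probability is at least the probability that this chain exits at $\ell$.
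\end{lemma}

\begin{proof}
Take $\X=[0,\ell]$, $\Init=[0,s]$, $\Target=[0,m)$, $\Unsafe=\{\ell\}$ and $V(x)=cx$. Add the nodes $0$ and $\ell$ to $S$, each with the law $\mu_v=\Dirac((v-1)_+)\in\Laws(v)$, and call the enlarged set $S'$.

Let $\mathcal W$ be the finite set $\prod_{v\in S'}\operatorname{supp}\mu_v$, and let $d$ be the product of the laws $\mu_v$. For consecutive nodes $v<v'$ and $\xi\in[0,1]$, define
\[
f\big((1-\xi)v+\xi v',u,\omega\big)=(1-\xi)\,\omega_v+\xi\,\omega_{v'} ,
\]
independently of the action $u$. Take $\pi$ constant. The function $f$ is continuous and takes values in $\X$.

The inequalities $|f(x,u,\omega)-x|\leq1$ and $\E_\omega[f(x,u,\omega)]\leq\gamma x$ hold at the nodes. Both are preserved by linear interpolation. So this is an instance with $L_V=c$ and $\Delta=1$. Its transition law at $v\in S$ is $\mu_v$, and $S$ is disjoint from $\Target$. Every trajectory that exits $S$ at $\ell$ therefore violates reach-avoidance.
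\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Theorem~\ref{thm:main} gives $P^*\leq B$. For the lower bounds, assume for now that $\ell\leq M$.

Let $r$ be the smallest element of $\{\ell,\ell-1,\ell-2,\dots\}$ that is at least $m$, and let $b=(r-1)_+$. Then $a\leq b<m$. Put $S_0=\{r,r+1,\dots,\ell-1\}$, which is empty if $r=\ell$. At each $v\in S_0$ use the law $\nu_v\in\Laws(v)$.

Each step of this chain goes down with probability at least $1/2$. So it leaves $S_0$ almost surely, and does so at $b$ or at $\ell$. By Lemma~\ref{lem:step}, $H$ is a martingale along the chain. Hence the probability of exit at $\ell$ from $v\in S_0\cup\{b,\ell\}$ equals
\[
h(v)=\frac{H(v)-H(b)}{H(\ell)-H(b)} .
\]
This formula defines a convex function on $[b,\ell]$.

\smallskip\noindent\emph{Part 1.} Since $\ell-s$ is a positive integer and $s\geq m$, we have $s\in S_0$. If $m\leq s+1-\lceil s\rceil$, then $r\leq1$ and $a=b=0$. If $s-m$ is an integer, then $r=m$ and again $a=b$. In both cases $h(s)=B$. Lemma~\ref{lem:realize} then gives an instance attaining $B$.

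\smallskip\noindent\emph{Part 2.} The claim is trivial if $\kappa\leq0$ or $B=0$. So let $\kappa>0$, which implies $s<M$, and let $\ell<M+1$.

First suppose $\ell\leq M$. We claim that $P^*\geq\kappa h(s)$. If $s\in S_0$, this follows from Lemma~\ref{lem:realize}. Otherwise $s$ lies strictly between consecutive points $y<y'$ of $S_0\cup\{b,\ell\}$, and $y'-y\leq1$. Let $K$ be the law on $\{y,y'\}$ with mean $s$. Add the state $s$ to the chain, with the law
\[
\mu_s=\kappa K+(1-\kappa)\,\Dirac((s-1)_+).
\]
Its mean is $s-(1-\kappa)\min\{s,1\}=\gamma s$, so $\mu_s\in\Laws(s)$. No transition from $S_0$ leads to $s$, so the exit probabilities from $S_0$ are unchanged. By Jensen's inequality, the chain from $s$ exits at $\ell$ with probability at least $\kappa\int h\,\mathrm dK\geq\kappa h(s)$. Lemma~\ref{lem:realize} proves the claim.

By Lemma~\ref{lem:convex}, $H(b)/H(s)\leq b/s\leq m/s=\delta$. Together with~\eqref{eq:ratio}, this gives
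\[
P^*\geq\kappa h(s)\geq(1-\delta)\,\kappa\,\frac{H(s)}{H(\ell)}\geq(1-\delta)\,\kappa\,B .
\]

Now suppose $M<\ell<M+1$. Fix $\ell'\in(\ell,M+1)$ and build the same chain with $\ell'$ in place of $\ell$. All points of $S_0\cup\{s\}$ are then smaller than $M$. In the construction of Lemma~\ref{lem:realize}, take
\[
\X=[0,\ell'],\qquad\Target=[0,m)\cup(M,\ell'),\qquad\Unsafe=\{\ell'\},
\]
and add the nodes $0$, $M$ and $\ell'$, each with the law $\Dirac((v-1)_+)$. The step bound holds on all of $\X$. The expected decrease holds on $[0,M]$, which contains every non-target state with $V\leq\lambda$. We thus obtain an instance with the original parameters, and $P^*\geq(1-\delta)\kappa H(s)/H(\ell')$. Letting $\ell'\downarrow\ell$ completes Part~2.

\smallskip\noindent\emph{Part 3.} Fix $N$ and $E$. By~\eqref{eq:closed} with $\theta=0$, as $\eta\downarrow0$,
\[
\Phi(N)=\frac1N\sum_{j=0}^{N-1}\big(1+\eta+\eta j(j+1)\big)+O(\eta^2)=1+\frac{N^2+2}{3}\,\eta+O(\eta^2).
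\]
Since $\gamma^{-E}=1+E\eta+O(\eta^2)$, we can fix $\eta\leq1/(N+1)$ with $\Phi(N)<\gamma^{-E}$.

For $s\in(0,1]$, take $c=1/s$, $\delta=1$ and $\lambda=1+Nc$. Then $m=s$, $a=0$ and $\ell=s+N\leq M$. Part~1 gives $\lambda P^*=\Phi(s)/\Phi(s+N)$. As $s\downarrow0$, this tends to $1/\Phi(N)>\gamma^E$, so every sufficiently small $s$ works.
\end{proof}

\section{Proof of Theorem~\ref{thm:hierarchy}}\label{app:hierarchy}

We use two standard facts. First, the mean of a bounded random vector in $\mathbb R^2$ is a convex combination of finitely many points of its range. Second, in a Markov decision process with finitely many states and actions, some deterministic memoryless policy maximizes the probability of reaching a given state~\cite[Section~10.6]{BK08}.

\begin{proof}
Write $g_k=\Bell^kg_0$.

\smallskip\noindent\emph{Monotonicity.} Since $g_0$ is nondecreasing, $B_0=g_0(s)=B$. For $v\in[m,\ell)$, every law in $\Laws(v)$ is supported in $[a,\ell]$. On that interval $g_0$ is an increasing affine function of $H$. Lemma~\ref{lem:step} therefore gives $\Bell g_0\leq g_0$. As $\Bell$ preserves order, $g_{k+1}\leq g_k$ for all $k$.

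\smallskip\noindent\emph{Upper bound.} Fix an instance. In the notation of Appendix~\ref{app:main}, let $q(\x)=\Prob_\x[Z_\tau=\ell]$. This is a Borel function that bounds the failure probability from $\x$. We show by induction that $q\leq g_k\circ z$, which implies $P^*\leq B_k$.

If $z(\x)=\ell$, both sides equal $1$. If $z(\x)<\ell$ and $\x\in\Target$, then $q(\x)=0$. So let $\x\notin\Target$ with $z(\x)<\ell$. The case $k=0$ is~\eqref{eq:stop}.

For the inductive step, let $\x'$ be the random successor of $\x$, so that $q(\x)=\E[q(\x')]$. Apply the first fact to $(z(\x'),q(\x'))$. It gives finitely many successors $\mathbf y_i$ and convex weights $p_i$ with
\[
\sum_ip_i\,z(\mathbf y_i)=\E[z(\x')],\qquad\sum_ip_i\,q(\mathbf y_i)=q(\x).
\]
By~\eqref{eq:process}, the law $\mu=\sum_ip_i\Dirac(z(\mathbf y_i))$ lies in $\Laws(z(\x))$. Hence $q(\x)\leq\int g_k\,\mathrm d\mu\leq g_{k+1}(z(\x))$.

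\smallskip\noindent\emph{Lower bound.} Let $\chi$ be the indicator function of $\{\ell\}$. We claim that
\begin{equation}\label{eq:gap}
g_k(v)\leq\Bell^k\chi(v)+\gamma^kv/\ell\qquad\text{for all }v\in[0,\ell].
\end{equation}
For $k=0$ this holds because $g_0$ is convex with $g_0(0)=0$ and $g_0(\ell)=1$. The inductive step is trivial for $v<m$ and for $v=\ell$. For other $v$, integrate~\eqref{eq:gap} against $\mu\in\Laws(v)$, use that the mean of $\mu$ is at most $\gamma v$, and take the supremum.

Since $s/\ell=1/\lambda$, it remains to show that $\Bell^k\chi(v)\leq P^*$ for $v\leq s$. We may assume $v\geq m$ and $k\geq1$, as otherwise the left side is $0$.

Let $\varepsilon>0$, and choose nearly optimal laws in the $k$ nested suprema that define $\Bell^k\chi(v)$. This gives a strategy that reaches $\ell$ from $v$ within $k$ steps, before entering $[0,m)$, with probability at least $\Bell^k\chi(v)-\varepsilon$. Each law has finite support. So the strategy acts at a finite set $S\subseteq[m,\ell)$ of values and uses finitely many laws at each.

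Form the finite Markov decision process whose actions are these laws, with all successors outside $S$ absorbing. By the second fact, one choice of law per point of $S$ reaches $\ell$ with at least the same probability. Lemma~\ref{lem:realize} gives $P^*\geq\Bell^k\chi(v)-\varepsilon$. Letting $\varepsilon\downarrow0$ finishes the proof.
\end{proof}

\end{document}
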